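# Cosine Tests Are Universal for Gaussian Canaries: Two-sided One-shot Privacy Estimation under Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot privacy estimation inserts random canary updates into a training run and measures their cosines with the final model. This evaluates one attack, so a low estimate does not exclude a better one. We show that for Gaussian canaries, and any algorithm that sees them only through their sum, every membership attack can be matched by a cosine test along a suitable direction. The direction is an explicit function of the attack and of $n$ calibration canaries hidden from it. With $r$ further canaries and error rates down to $\delta$, the expected loss in the Gaussian privacy parameter is $O((1/n+1/r)\sqrt{\log(1/\delta)})$, in every dimension.

This reduction lets one training run give an *upper* bound on leakage. An auditor resamples the hidden randomness conditionally on the released model, with a Markov chain that need not mix, and obtains a certificate valid against all such attacks. For training with Gaussian noise and bounded all-iterates leakage, with sufficiently many canaries but fewer than the dimension, the best cosine test and the best certificate converge to the true leakage. The guarantees concern a random canary rather than a worst-case user, and the best test and certificate may be expensive to compute.

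## 1 Introduction

Federated learning (FL) trains a model from sums of client updates. Clipping the updates and adding Gaussian noise gives user-level differential privacy (DP) (McMahan et al., 2018). The standard analysis assumes that the attacker sees every intermediate model. When only the final model is released, attacks usually detect much less leakage than that analysis allows.

Andrew et al. (2024) measure this leakage in a single run. They add canary clients with random updates, compute each canary's cosine with the final model, fit a Gaussian to the cosines, and report its $\varepsilon$. They prove the estimate correct for one application of the Gaussian mechanism. They leave open when their attack is optimal, whether another attack could refute a low estimate, and how the estimate relates to formal bounds.

Three things make these questions difficult:

- **The best attack is unknown.** It may be any function of the model and the canary.
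- **The relevant events are rare.** An attack that identifies one canary in a million can violate an $(\varepsilon,\delta)$ claim without succeeding on any of a thousand inserted canaries.
- **Training has little usable structure.** The losses are non-convex, and the server may use momentum, adaptive steps or compression.

We address all three using one property, namely that the algorithm sees Gaussian canaries only through a sum.

First, we prove that the cosine test is universal (Theorem 3.3). From any attack, and the mean of some calibration canaries that the attack does not see, we construct a direction whose cosine test is as strong as the attack. The error does not depend on the dimension or the algorithm. Any refutation of a one-shot estimate can therefore be reproduced by the same estimator pointed in a different direction. This is analogous to the universality of the next-bit test for pseudorandom generators (Yao, 1982).

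Second, we turn the reduction into an upper bound (Theorem 4.2). The auditor samples other values of the hidden randomness that explain the same model, which we call *alibis*, and computes the norm of their average. Releasing the model only if this norm is at most $\mu$ gives the canary the guarantee of a Gaussian mechanism with parameter close to $\mu$, including at very small $\delta$.

Third, we show that the two bounds meet (Theorems 4.3 and 5.1). Suppose that training uses Gaussian noise, the all-iterates privacy parameter is bounded, and the effective number of other canaries grows while their total stays small relative to the dimension. Then the canary's privacy curve is asymptotically that of a mixture of Gaussian mechanisms, whatever the training algorithm. A cosine test is asymptotically optimal, and alibis certify its value.

These results average over the canary, so they are not worst-case DP guarantees. Sampling alibis requires white-box access and replaying training rounds. We report no experiments.

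## 2 Background and related work

**Differential privacy.** Call a membership game $(\varepsilon,\delta)$-private if every attack has true and false positive rates satisfying
$$\mathrm{TPR}\le e^\varepsilon\,\mathrm{FPR}+\delta\quad\text{and}\quad \mathrm{FPR}\le e^\varepsilon\,\mathrm{TPR}+\delta .$$
The least such $\delta$, as a function of $\varepsilon\ge0$, is the *privacy curve*. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The curve of $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$ is
$$\delta_G(\varepsilon;\mu)=\sup_{0<\alpha<1}\big[\Phi(\Phi^{-1}(\alpha)+\mu)-e^\varepsilon\alpha\big]\tag{1}$$
(Dong et al., 2022). We measure leakage by $\mu$.

**Privacy of the final model.** Hiding the iterates improves privacy for smooth convex losses on a bounded domain (Altschuler and Talwar, 2022). For worst-case non-convex losses and canaries it need not help (Annamalai, 2024; Cebere et al., 2025). Steinke et al. (2025) propose the linear-loss curve as a heuristic and give counterexamples to it. This motivates bounds measured on the run at hand.

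**Privacy auditing.** One-run audits give lower bounds on $\varepsilon$ from a chosen attack (Steinke et al., 2023; Mahloujifar et al., 2025). Agrawal et al. (2026) prove that a particular white-box score is asymptotically Gaussian and use this to sharpen such bounds. None of these methods limits what other attacks can do. Xiao and Devadas (2023) obtain upper bounds by simulating a mechanism many times and adding noise. Guo et al. (2022) bound reconstruction through Fisher information. Table 1 compares the main approaches.

| Approach | Conclusion | Scope of proof | Training runs |
|---|---|---|---|
| Andrew et al. (2024) | estimate | one Gaussian sum | one |
| Steinke et al. (2023) | lower bound | any algorithm | one |
| Altschuler and Talwar (2022) | worst-case upper bound | smooth convex losses | none |
| Xiao and Devadas (2023) | distributional upper bound | any algorithm, with added noise | many |
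| This work | both bounds, for a Gaussian canary | any algorithm using sums | one, plus resampling |

*Table 1: Approaches to quantifying the leakage of a released model.*

**Linear attacks and Gaussian limits.** Inner-product attacks on released means go back to Homer et al. (2008). Dwork et al. (2015) show that they succeed against accurate estimates. We instead compare them with all other attacks, on an arbitrary function of the sum. Dong et al. (2021) prove a Gaussian limit in most directions for additive log-concave noise, under two regularity conditions. Theorem 4.3 allows arbitrary processing of a Gaussian sum, and the other canaries take the place of regularity assumptions.

**Sources of our techniques.** The Lipschitz property of a smoothed probit is due to Bakry and Ledoux (1996) and is used in randomized smoothing (Salman et al., 2019). Our direction is an integrated gradient (Sundararajan et al., 2017) along a Gaussian interpolation like that of Maurey and Pisier (Pisier, 1986). We analyze it with the identity of Stein (1981) and a change of variables as in Ramer (1974). The idea that a little side information makes a posterior concentrate appears in Montanari (2008). Starting a Markov chain at an exact sample is due to Besag and Clifford (1989), and Grosse et al. (2015) use it for two-sided bounds on marginal likelihoods. Kong et al. (2023) use alternative training histories to dispute membership claims.

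## 3 Cosine tests are universal for a single sum

We begin with one sum. Canaries are standard Gaussian vectors in $\mathbb R^d$. They are divided by $\sqrt d$ when inserted in training, so their norm is close to one. Split them into $n$ *calibration* canaries with mean $X$ and $r$ *evaluation* canaries with mean $M$. The following definition describes this situation and also allows non-integer counts.

**Definition 3.1 (Aggregation game).** Fix $n,r\ge2$ and put $K=n+r$. Let $X\sim\mathcal N(0,I/n)$, $M\sim\mathcal N(0,I/r)$ and $G,c'\sim\mathcal N(0,I)$ be independent. The attacker's *view* $V$ is any measurable function of $S=nX+rM$ and of independent randomness. The attacker receives $V$ together with either the member $c=M+\sqrt{1-1/r}\,G$ or the non-member $c'$.

The view may include the model, the training data and the code. The algorithm need not be private or add any noise.

An attack $A(V,\cdot):\mathbb R^d\to[0,1]$ gives the probability of answering "member". Its error rates and its *strength* on the realized run are
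$$\alpha=\mathbb E[A(V,c')\mid V],\qquad \beta=\mathbb E[A(V,c)\mid V,X,M],\qquad s=\Phi^{-1}(\beta)-\Phi^{-1}(\alpha).$$
Thus $\mathrm{FPR}=\mathbb E\alpha$ and $\mathrm{TPR}=\mathbb E\beta$. For $L\ge4$, call $A$ *$L$-regular* if its values lie in $[\Phi(-L),\Phi(L)]$. Truncation makes any attack $L$-regular and changes each rate by at most $\Phi(-L)\le e^{-L^2/2}$.

The scores of a cosine test are exactly Gaussian.

**Proposition 3.2.** *Let $u=u(V,X)$ be a unit vector. Given $(V,X,M)$, we have $\langle u,c'\rangle\sim\mathcal N(0,1)$ and $\langle u,c\rangle\sim\mathcal N(\langle u,M\rangle,1-1/r)$. For integer $r$, the scores of the evaluation canaries have the joint conditional law of $\langle u,M\rangle+g_i-\bar g$, where $g_1,\dots,g_r$ are independent standard normals with average $\bar g$.*

(Appendix A contains the proofs.) Thresholding the score at $t$ therefore has strength $\langle u,M\rangle+O(|\langle u,M\rangle-t|/r)$. Moreover $\langle u,M\rangle$ is exactly the mean evaluation score. When $u$ is the normalized final model, this is the rescaled mean cosine of Andrew et al.

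We now construct a direction from an arbitrary attack. For fixed $V$ and $g\sim\mathcal N(0,I)$, define
$$H(\tau,y)=\sqrt\tau\;\Phi^{-1}\!\big(\mathbb E_g A(V,y+\sqrt\tau g)\big),\qquad U(X)=\int_0^1\nabla H\big(1-t^2/n,\;tX\big)\,dt,\tag{2}$$
where the gradient is in $y$. The path starts at the distribution of a non-member. After averaging over $X$ given $S$, it ends at the distribution of a member given $S$.

> **Algorithm 1: Turning an attack into a cosine test**
>
> **Input:** attack $A$, view $V$, calibration mean $X$, evaluation canaries $c_1,\dots,c_r$.
> 1. Compute $U=U(X)$ from (2).
> 2. Compute the scores $\langle U,c_i\rangle$.
> 3. Return $U$ and the mean score $\langle U,M\rangle$.

For a confidence parameter $x\ge2$, write
$$\omega^2=\frac1n+\frac1r,\qquad \eta=\omega\sqrt{8x}+7L\omega^2x.\tag{3}$$

**Theorem 3.3 (Universality).** *In every aggregation game and for every $L$-regular attack, $\|U\|\le1$. Conditionally on $(S,V)$,*
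$$\big|\,\mathbb E[\,s-\langle U,M\rangle\,]\,\big|\le\tfrac43L\omega^2,$$
*and each of the events $s-\langle U,M\rangle>\eta$ and $s-\langle U,M\rangle<-\eta$ has probability at most $2e^{-x}$.*

Normalizing $U$ can only increase a positive mean score. The reduction is also efficient. With high probability, Monte Carlo evaluation of (2) has Euclidean error at most $\zeta$ after $\mathrm{poly}(d,1/\zeta,1/\Phi(-L))$ calls to the attack.

Suppose, for example, that an attack has $\beta=10^{-6}$ at $\alpha=10^{-12}$, so $s\approx2.28$. It is very unlikely to identify any of a thousand canaries. With $n=r=500$ and $L=8$, Algorithm 1 recovers this strength with bias below $0.043$. A cosine test of strength $2.28$ classifies about 87% of canaries correctly. In general, leakage at low false positive rates can be invisible to average-case metrics (Carlini et al., 2022). In the aggregation game it can be converted into average-case leakage on the same run.

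**Corollary 3.4.** *If the direction built from an $L$-regular attack satisfies $\Pr(\langle U,M\rangle>\mu)\le\delta_0$ for some $\mu\ge0$, then the attack satisfies*
$$\mathrm{TPR}\le e^\varepsilon\,\mathrm{FPR}+\delta_G(\varepsilon;\mu+\eta)+\delta_0+2e^{-x}.$$

The bias in Theorem 3.3 has the right order once $L/n$ dominates the sampling error $1/\sqrt n$.

**Proposition 3.5.** *For all $n\ge2$ and $L\ge11\sqrt n$, there are an aggregation game with $r\ge n$ and an $L$-regular attack such that $\mathbb E s\ge\mathbb E\langle u,M\rangle+L/(40n)$ for every $u(V,X)$ with $\|u\|\le1$.*

## 4 One-shot upper bounds from alibis

By Theorem 3.3, limiting all attacks reduces to limiting directions computed from $(V,X)$. Such a direction cannot distinguish the true $M$ from other values that explain $(V,X)$ equally well.

**Definition 4.1 (Alibi).** An *alibi* is a random vector $M'$ such that $(V,X,M')$ has the same law as $(V,X,M)$. An *alibi average* $\bar M$ is an average of a finite or continuous family of alibis, with weights fixed in advance. The alibis may depend on $M$ and on one another. We require that $(G,c')$ be independent of $(V,X,M,\bar M)$.

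The true training transcript is an exact sample from its conditional law given $(V,X)$. Any Markov chain that preserves this law and starts at the true transcript therefore produces an alibi at every step.

> **Algorithm 2: Certify, then release**
>
> **Input:** one training transcript, threshold $\mu$, number of steps $q$.
> 1. From the transcript, run $q$ steps of a chain preserving its conditional law given $(V,X)$.
> 2. Let $\bar M$ be the average value of $M$ over the visited transcripts.
> 3. Release $V$ if $\|\bar M\|\le\mu$. Otherwise announce a refusal.

After a refusal, the attacker keeps any side information that is independent of $(X,M,G,c')$.

**Theorem 4.2 (Certificate).** *In every aggregation game, for every alibi average and every $L$-regular attack,*
$$\Pr\big(|s|>\|\bar M\|+\eta\big)\le4e^{-x}.$$
*For all $L\ge4$, $x\ge2$ and $\varepsilon\ge0$, the membership game on the output of Algorithm 2 is $(\varepsilon,\delta)$-private with*
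$$\delta=\delta_G(\varepsilon;\mu+\eta)+4e^{-x}+(1+e^\varepsilon)\Phi(-L).\tag{4}$$

The auditor never computes $U$ or chooses an attack. A chain that moves slowly gives a weak certificate, but a valid one. The next theorem shows that good alibis give the right answer.

**Theorem 4.3 (The bounds meet).** *Consider an aggregation game with $r\ge n+2$. Put $\mu_{\max}=\sqrt{d/r}$, $\kappa=18\mu_{\max}^3/\sqrt n$ and $v=\mathbb E[M\mid V,X]$.*

*(a) We have $\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(c\mid V,X)\,\|\,\mathcal N(v,I)\big)\le\kappa$. Hence the privacy curve against attackers who see $(V,X)$ is within $e^\varepsilon\sqrt{\kappa/2}$ of $\mathbb E\,\delta_G(\varepsilon;\|v\|)$.*

*(b) For every unit vector $u(V,X)$ and every alibi average, including $\bar M=M$,*
$$\mathbb E\big(\langle u,\bar M\rangle-\langle u,v\rangle\big)^2\le 1/r+\sqrt{8\kappa}+2\kappa .$$

*(c) If $\bar M$ averages $q$ conditionally independent draws from $\mathrm{Law}(M\mid V,X)$, then $\mathbb E\|\bar M-v\|^2\le\mu_{\max}^2/q$.*

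Let $n\to\infty$ with $\mu_{\max}$ bounded. Applying (b) to $u$ and to $v/\|v\|$ gives, for every direction and every alibi average,
$$\langle u,M\rangle-o_P(1)\;\le\;\|v\|\;\le\;\|\bar M\|+o_P(1).\tag{5}$$
The middle term is the true Gaussian parameter of the realized run. The outer terms are measured on that run. The left bound is attained by $u=v/\|v\|$, and the right bound by many independent alibis.

## 5 Two-sided estimation for FL with random canaries

Consider $T$ rounds with a target canary $c$ and other canaries $c_1,\dots,c_k$, all independent $\mathcal N(0,I)$. Their participation patterns $a,a_1,\dots,a_k\in\{0,1\}^T$ are fixed and public, and $a\ne0$. In units of the clip norm, the server receives
$$\rho_t=f_t(\rho_1,\dots,\rho_{t-1},R)+\frac1{\sqrt d}\Big(a(t)\,c+\sum_{l=1}^k a_l(t)\,c_l\Big)+N_t.\tag{6}$$
The function $f_t$ is the sum of the real clients' clipped updates and may be any measurable function. The variable $R$ contains the data and all other randomness, and is independent of the canaries and the noise. The noise $N\sim\mathcal N(0,\Sigma\otimes I)$ is independent of the canaries, with $\Sigma\succ0$. It may thus be correlated across rounds.

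The released model $\theta$ is any function of $(\rho_1,\dots,\rho_T,R)$. The attacker sees $V=(\theta,R,c_1,\dots,c_k)$, so only the noise and the target are withheld.

Two quantities govern the result. The first is the all-iterates privacy parameter
$$\mu_0=\sqrt{a^\top\Sigma^{-1}a}.$$
The second is the *effective number of other canaries*,
$$j=\max\Big\{\|w\|^{-2}:\textstyle\sum_l w_la_l=a\Big\},$$
with $j=0$ if no such $w$ exists. It is at least the number of other canaries that share the target's pattern. Also $1/(j+1)$ is the leverage of the target's row in the participation matrix, and leverages sum to at most $T$. So if $k/T\to\infty$, then $j\to\infty$ for all but a vanishing fraction of the canaries.

No calibration clients are needed, because the auditor can split them off the noise. Put $K=1+d/\mu_0^2$ and $r=K-n$. With fresh $g\sim\mathcal N(0,I)$, set
$$Z=\frac{\sqrt d}{\mu_0^2}\sum_t(\Sigma^{-1}a)_tN_t,\qquad X=\frac Z{K-1}+\sqrt{\frac1n-\frac1{K-1}}\;g,\qquad M=\frac{c+Z-nX}{r}.\tag{7}$$

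**Theorem 5.1.** *Consider any training procedure of the form (6).*

*(a) For $2\le n\le K-2$, (7) defines an aggregation game. Thus Theorems 3.3 and 4.2 apply to every attack based on $V$.*

*(b) Consider a sequence of such procedures with $\mu_0=O(1)$, $k=o(d)$ and $j\to\infty$. Let $v^*=\mathbb E[c\mid V]$. For each fixed $\varepsilon$, the privacy curve is $\mathbb E\,\delta_G(\varepsilon;\|v^*\|)+o(1)$, and thresholding $\langle v^*,c\rangle-\|v^*\|^2/2$ attains it up to $o(1)$.*

*(c) In the setting of (b), take $n=\lceil j^{1/4}\rceil$. Then $\langle u,M\rangle-\langle u,v^*\rangle\to0$ in $L^2$ for all unit vectors $u(V)$. For averages of $q\to\infty$ independent posterior alibis, $\|\bar M\|-\|v^*\|\to0$ in $L^2$.*

To illustrate (a), take $d=10^8$, $\mu_0=1$, $n=10^6$, $L=7$ and $x=20$. Then $\eta<0.014$, and the last two terms of (4) total less than $10^{-8}$ for $\varepsilon\le5$.

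Parts (b) and (c) say exactly what the original cosine test misses for a given participation pattern. It measures $\|v^*\|\cos\angle(\theta,v^*)$, whereas the true parameter is $\|v^*\|$. When the leakage is bounded away from zero, the test is asymptotically optimal precisely when the final model is asymptotically parallel to $v^*$.

The canaries in (6) enter unclipped. Normalizing them to the unit sphere, as Andrew et al. do, changes the joint law of the canaries and the view by at most $(\sum_{l=0}^k\mu_l^2/(2d))^{1/2}$ in total variation, where $\mu_l^2=a_l^\top\Sigma^{-1}a_l$ for $l\ge1$. Part (b) carries over whenever this tends to zero.

### 5.1 Certificates for smooth non-convex training

A useful certificate does not require the chain to mix. Consider DP-FedAvg without server momentum, with a constant server step size, clip norm and normalization, and i.i.d. noise. Suppose that the target participates only in round $t^*$ and that only $\theta_T$ is released.

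Put $\sigma^2=r/d$, which is the noise variance minus $(n-1)/d$. In the other rounds, split off this excess variance as well. Condition on the split-off parts, on $X$, on $R$ and on the other canaries. After rescaling the model,
$$\theta_t=\theta_{t-1}+g_t(\theta_{t-1})+\sigma Z_t,\qquad M=\frac{Z_{t^*}}{\sigma\sqrt d},$$
where the $Z_t$ are independent standard Gaussians.

Choose $w$ consecutive rounds containing $t^*$. Given all other iterates, the $w-1$ iterates inside this window have density $\pi\propto\exp(-\frac12\sum_t\|Z_t\|^2)$. Start at their true values and run the Langevin diffusion with generator $\sigma^2(\Delta+\nabla\log\pi\cdot\nabla)$ for time $\ell$. The time average $\bar M$ is an alibi average.

**Proposition 5.2.** *Suppose that the maps $g_t$ are infinitely differentiable and $\mathbb E\|\nabla g_t(\theta_{t-1})\|_F^2\le\Lambda^2d$ for all $t$. Then*
$$\sqrt{\mathbb E\|\bar M\|^2}\le\frac1\sigma\Big(\frac1{\sqrt w}+\Lambda\sqrt w+\sqrt{\frac{2w}{\ell}}\Big).$$

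For $w\le\min(T,1/\Lambda)$ and $\ell=2w^2$, the bound is at most $3/(\sigma\sqrt w)$. The all-iterates parameter is about $1/\sigma$ when $n\ll r$. Only the root-mean-square curvature enters, and the diffusion time does not depend on $d$. Metropolis-adjusted discretizations also give exact alibis, but we prove this rate only for the diffusion.

## 6 Conclusion

For Gaussian canaries under aggregation, a cosine test with hidden calibration canaries can match any attack, including attacks that succeed very rarely. This allows one training run to certify an upper bound on leakage. Under the conditions of Theorem 5.1, the best upper and lower bounds agree asymptotically.

It remains to find fast alibi samplers for large models, and to determine which populations of real client updates admit a similar reduction.

## A Proofs of the results

**Preliminaries.** We use the following standard facts (Boucheron et al., 2013; Bakry et al., 2014).

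- **(F1)** If $f$ is $C$-Lipschitz and $\xi\sim\mathcal N(0,I)$, then $\Pr(f(\xi)-\mathbb Ef(\xi)>C\sqrt{2x})\le e^{-x}$.
- **(F2)** If $\log\mathbb Ee^{\lambda D}\le\lambda^2\nu/(2(1-b\lambda))$ for $0<\lambda<1/b$, then $\Pr(D>\sqrt{2\nu x}+bx)\le e^{-x}$.
- **(F3)** For $\gamma=\mathcal N(v,I)$, Talagrand's inequality and the logarithmic Sobolev inequality give
$$W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)\le\int\|\nabla\log(d\nu/d\gamma)\|^2\,d\nu .$$
- **(F4)** For $z\ge0$, we have $\max(z,\sqrt{2/\pi})\le\phi(z)/\Phi(-z)\le z+1$.
- **(F5)** The Langevin diffusion of a smooth positive probability density on Euclidean space does not explode. Started from that density, it is stationary and reversible.

Fix $V$ and an $L$-regular attack. Write $p(\tau,y)=\mathbb E_gA(V,y+\sqrt\tau g)$ and $h=\Phi^{-1}(p)$, so that $|h|\le L$ and $H=\sqrt\tau\,h$. We only use $\tau\in[1/2,1]$. On this range every derivative of $H$ is bounded, which justifies differentiating under the integrals below.

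**Lemma A.1.** *We have*
$$\|\nabla H\|\le1,\qquad \big|\partial_\tau H-\tfrac12\Delta H\big|\le\frac L{2\sqrt\tau},\qquad \|\nabla^2H\|_F\le\frac{4.25\,L}{\sqrt\tau}.$$

*Proof.* Abbreviate $A=A(V,y+\sqrt\tau g)$. Since $\sqrt\tau\,\nabla p=\mathbb E[gA]$,
$$\nabla H=\mathbb E[gA]/\phi(h).\tag{8}$$
Fix a unit vector $e$. Among $[0,1]$-valued functions with mean $p$, the indicator of $\langle e,g\rangle>-h$ maximizes $\mathbb E[\langle e,g\rangle A]$. The maximum is $\phi(h)$, which proves the first bound.

The heat equation $\partial_\tau p=\frac12\Delta p$ gives $\partial_\tau h=\frac12(\Delta h-h\|\nabla h\|^2)$. Therefore
$$\partial_\tau H-\tfrac12\Delta H=\frac{h\,(1-\|\nabla H\|^2)}{2\sqrt\tau},$$
which proves the second bound.

For the third, replace $A$ by $1-A$ if necessary, so that $p=\Phi(-z)$ with $0\le z\le L$. Let $B$ be symmetric with $\|B\|_F=1$, and put $Q=g^\top Bg-\operatorname{tr}B$. Apply $-u-\frac12\log(1-2u)\le u^2/(1-2|u|)$ to the eigenvalues of $B/3$. This gives $\log\mathbb Ee^{Q/3}\le1/3$. Jensen's inequality under the density $A/p$ then gives
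$$\mathbb E[AQ]\le p\,\big(1+3\log(1/p)\big).$$
As $\tau\nabla^2p=\mathbb E[A(gg^\top-I)]$, the right side bounds $\tau\|\nabla^2p\|_F$.

Integrating (F4) gives $\log(1/p)\le\log2+z+z^2/2$. Using $\nabla^2h=\nabla^2p/\phi(h)+h\,\nabla h\nabla h^\top$ and (F4) again,
$$\tau\|\nabla^2h\|_F\le\sqrt{\pi/2}\,(1+3\log2)+3+\tfrac32z+z\le7+\tfrac52L\le4.25\,L.\qquad\square$$

**Lemma A.2.** *Let $F:\mathbb R^d\to\mathbb R^d$ be smooth, with $\|F\|\le1$ and a symmetric Jacobian satisfying $\|\nabla F\|_F\le b$. For $\xi\sim\mathcal N(0,I)$, put $D=\langle F(\xi),\xi\rangle-\operatorname{div}F(\xi)$. Then $\mathbb ED=0$ and*
$$\log\mathbb Ee^{\pm\lambda D}\le\frac{\lambda^2(1+b^2)}{2(1-b\lambda)}\qquad(0<\lambda<1/b).\tag{9}$$
*For $x\ge2$, any variable satisfying (9) exceeds $\sqrt{2x}+2bx$ with probability at most $e^{-x}$, and so does its negative.*

*Proof.* Gaussian integration by parts gives $\mathbb ED=0$. Since $\lambda F$ is a contraction, $y\mapsto y-\lambda F(y)$ is a diffeomorphism. Changing variables in the Gaussian integral,
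$$1=\mathbb E\Big[e^{\lambda\langle F,\xi\rangle-\lambda^2\|F\|^2/2}\det(I-\lambda\nabla F)\Big].$$
Apply $\log(1-u)\ge-u-u^2/(2(1-|u|))$ to the eigenvalues of $\lambda\nabla F$. This gives
$$\log\det(I-\lambda\nabla F)\ge-\lambda\operatorname{div}F-\frac{\lambda^2b^2}{2(1-b\lambda)}.$$
The two displays imply (9) for $D$, and replacing $F$ by $-F$ gives the other sign. The tail bound follows from (F2), because $\sqrt{2(1+b^2)x}\le\sqrt{2x}+bx$ for $x\ge2$. $\square$

### Proof of Proposition 3.2

The first claim holds because $G$ and $c'$ are independent of $(V,X,M)$. For integer $r$, the residuals $(c_i-M)_{i\le r}$ are jointly Gaussian with $(X,M)$ and uncorrelated with it. They are therefore independent of $(V,X,M)$. Their projections on a unit vector have the law of $(g_i-\bar g)_{i\le r}$. $\square$

### Proof of Theorem 3.3

Lemma A.1 gives $\|U\|\le1$. For $i\ge2$, put
$$\gamma_i=1-\sqrt{1-1/i}\le\frac1{2i-1}\le\frac2{3i}.$$

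*An identity for the strength.* Let $\tau_t=1-t^2/n$. Then
$$\frac d{dt}H(\tau_t,tX)=\langle\nabla H,X\rangle-\frac tn\Delta H-\frac{2t}n\big(\partial_\tau H-\tfrac12\Delta H\big).$$
Integrate over $[0,1]$, and note that $\operatorname{div}U(X)=\int_0^1t\,\Delta H(\tau_t,tX)\,dt$. By Lemma A.1,
$$H(1-1/n,X)-H(1,0)=\langle U,X\rangle-\tfrac1n\operatorname{div}U+R_1,\qquad|R_1|\le L\gamma_n .$$
Also $\Phi^{-1}(\alpha)=H(1,0)$, and $\Phi^{-1}(\beta)=h(1-1/r,M)$ differs from $H(1-1/r,M)$ by at most $L\gamma_r$. Define
$$\Gamma(y)=\langle U,X-y\rangle-\tfrac1n\operatorname{div}U,\qquad E=H(1-1/r,M)-H(1-1/n,X).$$
We obtain, for **every** $y\in\mathbb R^d$,
$$s=\langle U,y\rangle+\Gamma(y)+E+R_2,\qquad|R_2|\le L(\gamma_n+\gamma_r).\tag{10}$$
Here we take $y=M$. The proof of Theorem 4.2 uses a different choice.

*Conditioning on the sum.* Write $X-M=\omega\xi$. This vector is uncorrelated with $S$, so $\xi$ is a standard Gaussian independent of $(S,V)$. Fix $(S,V)$ and put $m=S/K$. Then
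$$X=m+\frac rK\omega\xi,\qquad M=m-\frac nK\omega\xi .$$
Their conditional variances per coordinate are $1/n-1/K$ and $1/r-1/K$.

*The term $E$.* As a function of $\xi$, it is $\omega$-Lipschitz. To bound its mean, let
$$f(u)=\mathbb E_\xi\, H\big(1-1/K-u,\;m+\sqrt u\,\xi\big).$$
Then $f'=-\mathbb E_\xi[\partial_\tau H-\frac12\Delta H]$. Lemma A.1 gives $|f(1/i-1/K)-f(0)|\le L\gamma_i$ for $i\in\{n,r\}$. Hence $|\mathbb E_\xi E|\le L(\gamma_n+\gamma_r)$, and
$$|\mathbb E_\xi E|+|R_2|\le\tfrac43L\omega^2 .\tag{11}$$
By (F1), for either sign,
$$\Pr\Big(\pm(E+R_2)>\omega\sqrt{2x}+\tfrac43L\omega^2\Big)\le e^{-x}.\tag{12}$$

*The term $\Gamma(M)$.* Put $F(\xi)=U(m+(r/K)\omega\xi)$. Since $(r/K)\omega^2=1/n$,
$$\Gamma(M)=\omega\big(\langle F,\xi\rangle-\operatorname{div}F\big).$$
The Jacobian of $F$ is an integral of Hessians, so it is symmetric. By Lemma A.1,
$$\|\nabla F\|_F\le4.25\,L\omega\int_0^1\frac{t\,dt}{\sqrt{\tau_t}}=4.25\,L\omega\,n\gamma_n\le3L\omega .$$
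Lemma A.2 applies to $\Gamma(M)/\omega$ with $b=3L\omega$. Thus $\Gamma(M)$ has conditional mean zero and, for either sign,
$$\Pr\big(\pm\Gamma(M)>\omega\sqrt{2x}+6L\omega^2x\big)\le e^{-x}.\tag{13}$$

The bound on the mean follows from (10) and (11). The tail bounds follow from (10), (12) and (13), since $4/3\le x$. $\square$

For the efficiency claim, use (8). On $[\Phi(-L),\Phi(L)]$, the function $1/\phi(\Phi^{-1}(p))$ and its derivative are bounded by a polynomial in $1/\Phi(-L)$. So polynomially many samples of $t$, and of $g$ for each $t$, estimate (2) to the stated accuracy.

### Proof of Corollary 3.4

By (1), $\beta-e^\varepsilon\alpha\le\delta_G(\varepsilon;\mu+\eta)$ whenever $s\le\mu+\eta$. By Theorem 3.3, the opposite event has probability at most $\delta_0+2e^{-x}$. On that event $\beta-e^\varepsilon\alpha\le1$. Take expectations. $\square$

### Proof of Proposition 3.5

Put $\mu=L/(8n)$, $\nu=n\mu^2$ and $Q=\lceil16e^{2\nu}\rceil+1$. Take $r=d/\mu^2$ and let $d\to\infty$. The vector $m=S/K$ satisfies $\|m\|\to\mu$ and $\|M-m\|\to0$ in $L^2$.

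The algorithm places $e_\iota=S/\|S\|$ at a uniformly random position $\iota\in\{1,\dots,Q\}$. It completes this to a uniformly random orthonormal list $V=(e_1,\dots,e_Q)$. The list is independent of $(\iota,\|S\|)$. The attack returns $\Phi(L)$ if $\max_i\langle e_i,c\rangle>L$, and $\Phi(-L)$ otherwise.

Since $2\nu=8L^2/(256n)$ and $L^2\ge121n$,
$$\alpha\le(Q+1)\Phi(-L)\le19e^{2\nu}\Phi(-L)\le e^{15L^2/(256n)}\Phi(-L)\le\Phi(\mu/2-L).$$
The last step integrates the lower bound of (F4) over $[L-\mu/2,L]$. The conditional probability that $\langle e_\iota,c\rangle>L$ tends to $\Phi(\mu-L)<1/2$. Hence $\beta\ge\Phi(\mu-L)-o_P(1)$. As $|s|\le2L$, we get $\mathbb Es\ge\mu/2-o(1)$.

Now let $u$ depend on $(V,X)$ and even on $\|m\|$. Given $(V,\iota,\|m\|)$, we have $X\sim\mathcal N(\|m\|e_\iota,(1/n-1/K)I)$. Let $\ell_i$ be the likelihood ratio of mean $\|m\|e_i$ against mean zero. Under mean zero the $\ell_i$ are independent, and
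$$\mathbb E_0\ell_i^2=\mathbb E_0\ell_i^{-1}=e^{\nu'},\qquad \nu'=\frac{\|m\|^2}{1/n-1/K}\to\nu\ \text{ in probability}.$$
Given $\|m\|$, the posterior weights $w_i=\ell_i/\sum_l\ell_l$ satisfy
$$\mathbb E\sum_iw_i^2=\mathbb Ew_\iota=\mathbb E_0\frac{\ell_1^2}{\sum_l\ell_l}\le\mathbb E_0\ell_1^2\cdot\mathbb E_0\frac1{\sum_{l\ge2}\ell_l}\le\frac{e^{2\nu'}}{Q-1},$$
where the last step uses the convexity of $1/z$. The posterior mean of $m$ has norm $\|m\|(\sum_iw_i^2)^{1/2}\le\|m\|$. It follows that $\mathbb E\langle u,M\rangle\le\mu/4+o(1)$, uniformly in $u$. The gap is at least $L/(32n)-o(1)$, so a large enough $d$ suffices. $\square$

### Proof of Theorem 4.2

Take $y=\bar M$ in (10). The function $\Gamma$ is affine and is determined by $(V,X)$. So $\Gamma(\bar M)$ is an average of variables $\Gamma(M')$, each with the law of $\Gamma(M)$.

By convexity of the exponential, $\Gamma(\bar M)/\omega$ satisfies (9) with $b=3L\omega$, whatever the dependence between the alibis. Hence (13) holds unconditionally for $\Gamma(\bar M)$. Combining this with (12) and $|\langle U,\bar M\rangle|\le\|\bar M\|$ gives, for either sign,
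$$\Pr(\pm s>\|\bar M\|+\eta)\le2e^{-x}.\tag{14}$$
This proves the first claim.

Now take any attack on the output of Algorithm 2 and truncate it to be $L$-regular. It consists of an attack $A_1$ used on release and an attack $A_0$ used on refusal. Let $(\alpha_i,\beta_i,s_i)$ be their rates and strengths, defined on every run. Since $(G,c')$ is independent of $(V,X,M,\bar M)$, the truncated attack has
$$\mathrm{TPR}-e^\varepsilon\mathrm{FPR}=\mathbb E\big[\mathbf 1_{\|\bar M\|\le\mu}(\beta_1-e^\varepsilon\alpha_1)+\mathbf 1_{\|\bar M\|>\mu}(\beta_0-e^\varepsilon\alpha_0)\big].$$

By (14), the probability of a release with $s_1>\mu+\eta$ is at most $2e^{-x}$. The view of $A_0$ is independent of $(X,M)$. For that view, $M$ and $-M$ are alibis with average zero, so (14) gives $\Pr(s_0>\eta)\le2e^{-x}$.

Outside these two events, (1) bounds the integrand by $\delta_G(\varepsilon;\mu+\eta)$. Undoing the truncation costs at most $(1+e^\varepsilon)\Phi(-L)$. The same argument with $-s_i$ gives the reverse inequality. $\square$

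### Proof of Theorem 4.3

Realize the game with a Brownian motion $B$ in $\mathbb R^d$, so that $B_n=nX$, $B_{n+1}=nX+c$ and $B_K=S$. For $0<i<K$, define
$$v_i=\mathbb E\Big[\frac{S-B_i}{K-i}\,\Big|\,V,B_i\Big],\qquad J(i)=\mathbb E\|v_i\|^2 .$$
Then $v_n=v$. Given $B_i$, the path before time $i$ is independent of $(S,V)$, so conditioning on that path as well does not change $v_i$. Given $(S,V)$, the process $(S-B_i)/(K-i)$ is a martingale. Therefore $(v_i)$ is a martingale, and
$$\mathbb E\|v_{i'}-v_i\|^2=J(i')-J(i)\qquad(i<i'<K).\tag{15}$$

**Lemma A.3.** *If $r\ge n+2$, then $J(n+1)-J(n)\le36\,\mu_{\max}^3/\sqrt n$.*

*Proof.* If $n<6\mu_{\max}^2$, it suffices to note that $J(n+1)\le d/(r-1)\le2\mu_{\max}^2$. So assume $n\ge6\mu_{\max}^2$.

Put $Y=S/\sqrt K$, $W_i=B_i/\sqrt i$ and $e(i)=\mathbb E\|Y-\mathbb E[Y\mid V,W_i]\|^2$. Orthogonality gives $J(i)=d/(K-i)-Ke(i)/(K-i)^2$. Hence
$$J(n+1)-J(n)\le\frac d{r(r-1)}+\frac K{r^2}\big(e(n)-e(n+1)\big).\tag{16}$$

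Let $P_i$ be the law of $(Y,W_i,V)$. The pair $(Y,W_i)$ consists of $d$ independent standard Gaussian pairs with correlation $\varrho_i=\sqrt{i/K}$. The view is drawn from $Y$ by a kernel that does not depend on $i$. For centered scalar Gaussians whose variance ratio is $t\in(0,2)$, we have $1+\chi^2=(1-(1-t)^2)^{-1/2}$. Diagonalizing each pair therefore gives
$$1+\chi^2(P_n\|P_{n+1})\le(1-z^2)^{-d},\qquad z=\frac{\varrho_{n+1}-\varrho_n}{1-\varrho_{n+1}}.$$
Here $\varrho_{n+1}^2\le1/2$ and $\varrho_{n+1}-\varrho_n\le1/(2\sqrt{nK})$. Thus $dz^2\le3\mu_{\max}^2/n\le1/2$, and $\chi^2(P_n\|P_{n+1})\le6\mu_{\max}^2/n$.

Let $f(V,W)$ be the conditional mean of $Y$ under $P_{n+1}$, and let $\Psi=\|Y-f(V,W)\|^2$. Then $\mathbb E_{P_{n+1}}\Psi^2\le16\,\mathbb E\|Y\|^4\le48d^2$. Using the same predictor under $P_n$ and applying Cauchy–Schwarz,
$$e(n)-e(n+1)\le\mathbb E_{P_n}\Psi-\mathbb E_{P_{n+1}}\Psi\le\frac{17\,d\,\mu_{\max}}{\sqrt n}.$$
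Since $K\le2r$, the second term of (16) is at most $34\mu_{\max}^3/\sqrt n$. The first is at most $\mu_{\max}^3/\sqrt n$, because $\mu_{\max}(r-1)\ge\sqrt{r-2}\ge\sqrt n$. $\square$

*(a)* Let $\nu=\mathrm{Law}(c\mid V,X)$. It is the posterior law of $M$ convolved with $\mathcal N(0,(1-1/r)I)$. Differentiating its density gives
$$\nabla\log\frac{d\nu}{d\mathcal N(v,I)}(c)=\frac{r\,\mathbb E[M\mid V,X,c]-c}{r-1}-v=v_{n+1}-v_n .$$
The bound on KL now follows from (F3), (15) and Lemma A.3.

By Pinsker's inequality, replacing $\nu$ by $\mathcal N(v,I)$ changes the joint member law by at most $\sqrt{\kappa/2}$ in total variation. This changes the privacy curve by at most $e^\varepsilon\sqrt{\kappa/2}$. The modified game has curve $\mathbb E\,\delta_G(\varepsilon;\|v\|)$ and log-likelihood ratio $\langle v,c\rangle-\|v\|^2/2$.

*(b)* We have
$$\operatorname{Var}(\langle u,c\rangle\mid V,X)=1-1/r+\operatorname{Var}(\langle u,M\rangle\mid V,X).$$
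Standard deviation is 1-Lipschitz in $W_2$. So by (F3), the left side is at most $\big(1+\sqrt{2\,\mathrm{KL}(\nu\|\mathcal N(v,I))}\big)^2$. Taking expectations proves (b) for $M$, and hence for each alibi. Convexity of the square extends it to averages.

*(c)* Conditional independence gives $\mathbb E\|\bar M-v\|^2=\mathbb E\|M-v\|^2/q\le d/(rq)$. $\square$

### Proof of Theorem 5.1

*(a)* The vector $Z$ has law $\mathcal N(0,(K-1)I)$. Each residual $N_t-a(t)Z/\sqrt d$ is uncorrelated with $Z$, so the residuals are independent of it. By induction on $t$, the run is a function of $S=c+Z$, these residuals, $R$ and the other canaries.

By (7), the vectors $X$, $Z-nX$ and $c$ are independent, with variances $1/n$, $r-1$ and $1$ per coordinate. Thus $S=nX+rM$, and $c-M$ is independent of $(X,M)$ with variance $1-1/r$. This is Definition 3.1.

*(b)* Let $w$ attain the maximum defining $j$. Evaluating $\sum_lw_la_l=a$ at a round with $a(t)=1$ gives $1\le\sqrt k\,\|w\|$, so $j\le k$. Put $X_0=\sum_lw_lc_l\sim\mathcal N(0,I/j)$. The residuals $c_l^\perp=c_l-jw_lX_0$ are independent of $X_0$, and
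$$\sum_la_l(t)\,c_l=a(t)\,jX_0+\sum_la_l(t)\,c_l^\perp .$$
So $V'=(\theta,R,(c_l^\perp)_l)$ is a function of $jX_0+c+Z$ and of independent randomness. This is a second aggregation game, with $j$ calibration canaries and $K$ evaluation canaries. Knowing $(V',X_0)$ is equivalent to knowing $V$, and the posterior mean in this game is $v^*$.

Since $d/K\le\mu_0^2=O(1)$ and $j\le k=o(d)$, we have $j=o(K)$. Theorem 4.3(a) applies with $\kappa\le18\mu_0^3/\sqrt j\to0$. Its proof identifies the optimal test.

*(c)* In the second game, revealing $X$ amounts to revealing the sum of $n$ more canaries. So the vector $v=\mathbb E[M\mid V,X]$ of the first game equals $v_{j+n}$ of the second, while $v^*=v_j$. Eventually $K-n\ge\max(K/2,\;j+n+2)$. Applying Lemma A.3 $n$ times and using (15),
$$\mathbb E\|v-v^*\|^2\le36\,n\,(2\mu_0^2)^{3/2}/\sqrt j\to0 .$$
Both claims now follow from Theorem 4.3(b) and (c) for the first game, in which $n\to\infty$ and $d/r\le2\mu_0^2$. $\square$

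For the remark on spherical canaries, write $c_0=c$ and $a_0=a$. Given the canaries, normalization shifts the Gaussian input by $\sum_l a_l\otimes(c_l/\|c_l\|-c_l/\sqrt d)$. The summands are independent and centered, and $\mathbb E(\|c_l\|/\sqrt d-1)^2\le2/d$. The expected squared Mahalanobis length of the shift is thus at most $2\sum_l\mu_l^2/d$. The total variation distance between shifted Gaussians is at most half this length, which gives the stated bound.

### Proof of Proposition 5.2

Number the rounds of the window $1,\dots,w$. Put $b_t=t/w-\mathbf 1\{t\ge t^*\}$, so that $b_0=b_w=0$ and $|b_t|\le1$. For $0<t<w$, let
$$D_t=\sigma\nabla_{\theta_t}\log\pi=Z_{t+1}-Z_t+\nabla g_{t+1}(\theta_t)^\top Z_{t+1}.$$
Summation by parts gives
$$Z_{t^*}=\frac1w\sum_{t=1}^wZ_t-\sum_{t=1}^{w-1}b_t\,\nabla g_{t+1}(\theta_t)^\top Z_{t+1}+\sum_{t=1}^{w-1}b_tD_t.\tag{17}$$
Under the training law, the first term has $L^2$ norm $\sqrt{d/w}$. The second is a sum of martingale differences and has $L^2$ norm at most $\Lambda\sqrt{wd}$. By stationarity (F5), their time averages along the diffusion obey the same bounds.

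For the third term we use the forward–backward decomposition of Lyons and Zheng (1988). Let $\theta_t(\cdot)$ denote the path of the $t$-th iterate in diffusion time. The diffusion equation gives
$$\int_0^\ell D_t=\frac{\theta_t(\ell)-\theta_t(0)}\sigma-\sqrt2\,B^{t}(\ell),$$
where the $B^t$ are independent standard Brownian motions. By reversibility, the same identity holds with the endpoints exchanged and another such family $\tilde B^t$. Averaging the two identities,
$$\int_0^\ell D_t=-\frac{B^t(\ell)+\tilde B^t(\ell)}{\sqrt2}.$$
Each of $\sum_tb_tB^t(\ell)$ and $\sum_tb_t\tilde B^t(\ell)$ has $L^2$ norm at most $\sqrt{wd\ell}$. So the time average of the third term of (17) has $L^2$ norm at most $\sqrt{2wd/\ell}$. Adding the three bounds and dividing by $\sigma\sqrt d$ completes the proof. $\square$
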